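# On the power of the Anderson–Stephens tests of uniformity on high-dimensional spheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Anderson–Stephens tests of uniformity on the unit sphere of $\mathbb R^p$ are based on the extreme eigenvalues of the sample covariance matrix. Cutting, Paindaveine and Verdebout found the joint non-null limit of these eigenvalues for fixed $p$ and left the high-dimensional case open. We treat this case under rotationally symmetric alternatives that satisfy a mild kurtosis condition. For the largest eigenvalue, $p$ and the sample size $n$ may diverge at arbitrary relative rates; for the smallest one, we require $\limsup p/n<1$. We obtain the joint limit below, inside and above the critical window, and deduce the asymptotic powers of the tests. We also show that the fixed-dimension approximation remains valid exactly when $p=o(n^{3/7})$. The main tool is a finite-sample comparison of spherical and Gaussian sample covariance matrices, which holds for all $n,p\ge2$ and every rotationally symmetric distribution.

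*MSC:* Primary 62H11, 62F05; secondary 60B20.

*Keywords:* Axial data, directional statistics, phase transition, rotationally symmetric distributions, spatial sign covariance matrix, tests of uniformity.

## 1. Introduction

Directional data are observations $X_1,\dots,X_n$ on the unit sphere $\mathcal S^{p-1}$ of $\mathbb R^p$, and their analysis usually starts with a test of uniformity. When the data are axial, so that $x$ and $-x$ cannot be told apart, the sample mean carries no information and one turns to $S_n=n^{-1}\sum_iX_iX_i'$. The test of Bingham (1974) uses the dispersion of all eigenvalues of $S_n$. The tests of Anderson and Stephens (1972) use only the largest eigenvalue $\hat\lambda_+$ or the smallest eigenvalue $\hat\lambda_-$. These tests, $\phi_+$ and $\phi_-$, and their two-sided version $\phi_\pm$ reject for large values of
$$T_+=\sqrt n(p\hat\lambda_+-1),\qquad T_-=-\sqrt n(p\hat\lambda_--1),\qquad T_\pm=\max(T_+,T_-).$$

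For fixed $p$, Theorem 5.1 of Cutting, Paindaveine and Verdebout (2020), hereafter CPV, gives the joint limit of $(T_+,T_-)$ under contiguous axial alternatives. CPV close their paper by asking for the powers of the Bingham and Anderson–Stephens tests when $p\to\infty$. The Bingham test was dealt with by Cutting, Paindaveine and Verdebout (2022). That paper and Jiang and Pham (2025) identify the minimax detection rates against Watson alternatives, and Pham (2026) finds the detection threshold of the packing test. To our knowledge, the question has remained open for the Anderson–Stephens tests.

Random matrix theory indicates what to expect. For Gaussian data with one spike, the largest eigenvalue undergoes the phase transition discovered by Baik, Ben Arous and Péché (2005). In the real case, Paul (2007) and Bai and Yao (2008) describe the supercritical phase. Bloemendal and Virág (2013), building on Ramírez, Rider and Virág (2011), describe the subcritical and critical phases for any ratio $p/n$.

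The results we know of for spherical data require $p\asymp n$. Under uniformity, Tracy–Widom limits follow from the work of Bao, Pan and Zhou (2012) and Pillai and Yin (2012) on correlation matrices. Ma, Fan and Misiakiewicz (2026) obtain such limits for general vectors whose quadratic forms concentrate. Their theorem concerns regular spectral edges, so it allows strictly subcritical spikes but excludes the critical window. That window is where the power of the tests rises from the nominal level to one.

This paper covers all three phases without assuming $p\asymp n$. Section 2 describes the alternatives. Section 3 compares $S_n$ with a conditionally Gaussian matrix at finite $n$ and $p$. Section 4 contains the main result, the joint limit of $(\hat\lambda_+,\hat\lambda_-)$. Section 5 derives the powers of the three tests. Section 6 determines how fast $p$ may grow before the approximation of CPV breaks down. Section 7 lists what remains open. All proofs are in the appendix.

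## 2. Rotationally symmetric alternatives

Let $X_1,\dots,X_n$ be a random sample from a distribution on $\mathcal S^{p-1}$ that is invariant under all orthogonal maps fixing a unit vector $\theta$. Then
$$X_i=t_i\theta+\sqrt{1-t_i^2}\,U_i,$$
where $t_i=X_i'\theta$, and $U_i$ is independent of $t_i$ and uniform on the unit sphere of $\theta^\perp$. We assume neither a density nor antipodal symmetry. The dimension and the distribution may depend on $n$, which the notation omits. Put
$$g={\rm E}[t_1^2],\qquad K=\frac{{\rm E}[t_1^4]}{g^2},\qquad \nu=\frac{1-g}{p-1},\qquad \ell=\frac g\nu,\qquad \delta=\sqrt{\frac np}\,(\ell-1).$$
The matrix ${\rm E}[S_n]$ has eigenvalue $g$ along $\theta$ and eigenvalue $\nu$ on $\theta^\perp$. Thus $\delta>0$ corresponds to bipolar alternatives and $\delta<0$ to girdle alternatives. Under uniformity, $\ell=1$ and $K\le3$.

Write $m=\min(n,p)$ and $M=\max(n,p)$. The limit theorems use the following conditions.

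**(A)** $p\to\infty$, $0<g<1$ and $K=o(m^{1/3})$.

**(B)** $\ell=O(1+\sqrt{p/n})$.

The transitions will occur at $\ell=1\pm\sqrt{p/n}$, so (B) leaves room on both sides of them.

The alternatives of CPV have densities proportional to $f(\kappa(x'\theta)^2)$. Here $\kappa\in\mathbb R$, and $f$ belongs to the class $\mathcal F$ of increasing functions $\mathbb R\to\mathbb R^+$ that are twice differentiable at $0$ and satisfy $f(0)=f'(0)=1$. The choice $f=\exp$ gives the Watson distributions.

## 3. A finite-sample Gaussian comparison

Let $t=(t_1,\dots,t_n)'$. A hat on $g,K,\nu,\ell$ or $\delta$ means that the moments of $t_1$ are replaced by the empirical moments of $t$, with $\hat K=1$ if $t=0$. Let $Z_1,\dots,Z_n$ be independent $\mathcal N(0,I_p-\theta\theta')$ vectors, independent of $t$, and put
$$Y_i=t_i\theta+\sqrt{\hat\nu}\,Z_i,\qquad \tilde S_n=\frac1n\sum_{i=1}^nY_iY_i'.$$

**Theorem 3.1.** *There is a universal constant $C$ with the following property. Let $n,p\ge2$, and let $\varphi$ be a convex function on the symmetric $p\times p$ matrices that is $1$-Lipschitz for the operator norm. Then, for every rotationally symmetric distribution,*
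$$\Big|{\rm E}[\varphi(npS_n)\mid t]-{\rm E}[\varphi(np\tilde S_n)\mid t]\Big|\le C\hat K\Big\{\sqrt{\frac pn}+p\hat g+(1+p\hat g)^{3/2}\sqrt{\frac np}\Big\}.\tag{3.1}$$

Under (A) and (B), the right-hand side is $O_{\rm P}(K\sqrt{M/m})$. The Tracy–Widom scale for the eigenvalues of $npS_n$ is $m^{1/3}\sqrt{M/m}$. Hence the comparison is accurate enough whatever the ratio $p/n$.

The proof uses two couplings. In the first, $S_n$ is nearly a conditional expectation of $\tilde S_n$. In the second, the roles are reversed. Jensen's inequality then gives the two halves of (3.1), and no local law is needed.

## 4. The extreme eigenvalues in high dimensions

Let $B$ be a standard Brownian motion. For $w\in(-\infty,\infty]$, define
$$\Lambda(w,B)=\inf_\psi\Big\{\int_0^\infty(\psi')^2\,dx+w\psi(0)^2-\int_0^\infty\Big(\frac{x^2}2+2B(x)\Big)(\psi^2)'\,dx\Big\}.\tag{4.1}$$
The infimum is over smooth compactly supported $\psi$ on $[0,\infty)$ with $\int\psi^2=1$. For $w=\infty$, the boundary term is replaced by the constraint $\psi(0)=0$.

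This is the lowest eigenvalue of the stochastic Airy operator. It is finite almost surely, and the distribution function $F_w$ of $-\Lambda(w,B)$ is continuous (Bloemendal and Virág, 2013, formula (1.3) and Theorem 1.7). The function $F_\infty$ is the real Tracy–Widom distribution function (Ramírez, Rider and Virág, 2011). We set $F_{-\infty}\equiv0$.

We identify a sign $s$ with $\pm1$. The sign $+$ is always called *admissible*, and the sign $-$ is admissible when $\limsup p/n<1$. For admissible $s$, let
$$r_s=\sqrt n+s\sqrt p,\qquad h_s=\Big(\frac{\sqrt{np}}{r_s}\Big)^{2/3},\qquad \sigma_s=\frac{\sqrt{np}}{h_s^2},\qquad w_s=h_s(1-s\delta),$$
$$\xi_s=\frac s{\sigma_s}\Big(\frac{n\hat\lambda_s}\nu-r_s^2\Big).$$
Note that $r_s\asymp\sqrt M$, $h_s\asymp m^{1/3}$ and $\sigma_s=r_s/\sqrt{h_s}$.

**Theorem 4.1.** *Assume (A) and (B), let $s$ be admissible, and suppose that $w_s\to w\in[-\infty,\infty]$.*

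*(i) If $w>-\infty$, then $\xi_s$ converges in distribution to $F_w$.*

*(ii) If $w=-\infty$, then $\xi_s/|w_s|\to\infty$ in probability. If, in addition, $\liminf\ell>0$, $\liminf K>1$ and $t_1^4/g^2$ is uniformly integrable, then*
$$\frac{n\hat\lambda_s/\nu-n\ell-p\ell/(\ell-1)}{\ell\sqrt{n(1-\delta^{-2})\{2+(K-3)(1-\delta^{-2})\}}}\ \xrightarrow{\mathcal D}\ \mathcal N(0,1).\tag{4.2}$$

*(iii) Suppose that both signs are admissible and that each satisfies the hypotheses of (i) or those of (4.2). Then the two normalized eigenvalues converge jointly, and their limits are independent.*

Inside the critical window $s\delta=1+O(m^{-1/3})$, the limit depends on the alternative only through $w$. Above the window, it also involves the kurtosis $K$. There is no gap between the two regimes, since (4.2) allows $w_s\to-\infty$ arbitrarily slowly.

For Wishart matrices and $s=+$, part (i) is due to Bloemendal and Virág (2013, Theorem 1.1). Their Remark 1.3 indicates that the same framework handles slightly supercritical spikes. For complex Wishart matrices, asymptotic independence of the edges is proved in Hachem, Hardy and Najim (2016). We need both edges of a real matrix jointly and in every phase, so Appendix B proves the Gaussian statement in full, following the tridiagonal method of Ramírez, Rider and Virág and of Bloemendal and Virág.

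## 5. Asymptotic powers of the single-spiked tests

Let $\phi_+,\phi_-,\phi_\pm$ use any critical values that give asymptotic size $\alpha\in(0,1)$. Define $x_\alpha$ by $F_\infty(x_\alpha)=1-\alpha$. By Theorem 4.1(i), one may for instance let $\phi_s$ reject when $s(np\hat\lambda_s-r_s^2)>\sigma_sx_\alpha$.

**Corollary 5.1.** *Assume (A).*

*(i) Let $s$ be admissible, and assume (B) if $s=-$. If $w_s\to w\in[-\infty,\infty]$ and $\max(w_s,0)/h_s^2\to d\in[0,\infty]$, then the power of $\phi_s$ converges to*
$$1-F_w(x_\alpha-d).$$

*(ii) Assume (B) and $\limsup p/n<1$. Let $w_s\to w^s\in[-\infty,\infty]$ for both signs, and let $p^{7/6}/\sqrt n\to c\in[0,\infty]$. If $c=\infty$, assume $w^->-\infty$. Then the power of $\phi_\pm$ converges to*
$$1-F_{w^+}(y_\alpha)F_{w^-}(y_\alpha+2c),\qquad\text{where }F_\infty(y_\alpha)F_\infty(y_\alpha+2c)=1-\alpha.$$

For $\phi_+$, part (i) restricts neither $p/n$ nor the strength of the alternative. CPV observed that each one-sided test also has power against alternatives of the opposite type. The shift $d$ shows that, in high dimensions, this requires $|\delta|$ to be at least of order $m^{1/3}$. Part (ii) shows that, when $p\gg n^{3/7}$, the two-sided test is blind throughout the critical window of girdle alternatives.

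**Corollary 5.2.** *Consider Watson distributions with $p\to\infty$ and an arbitrary real sequence $\kappa$. Put $\ell^*=p/(p-2\kappa)$ if $\kappa<p/2$, and $\ell^*=\infty$ otherwise. Then (A) holds, and Corollary 5.1 remains true when $\ell$ is replaced by $\ell^*$ in (B) and in the definition of $w_s$.*

The transition for $\phi_s$ therefore takes place at
$$\kappa=\frac{s\,p^{3/2}}{2(\sqrt n+s\sqrt p)}.$$
For $s=+$, this is equivalent to $p^{3/2}/(2\sqrt n)$ when $p\ll n$, and equals $p/2-(1+o(1))\sqrt{np}/2$ when $p\gg n$. So $\phi_+$ attains the minimax rates of Cutting, Paindaveine and Verdebout (2022) and of Jiang and Pham (2025), with explicit constants.

In particular, let $p=o(n)$ and $\kappa=ap^{3/2}/\sqrt n$, the rate at which the Bingham test has non-trivial power. The power of $\phi_+$ tends to $\alpha$ for $0<a<1/2$ and to one for $a>1/2$.

## 6. Range of validity of the fixed-dimension approximation

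Let $W$ be a $p\times p$ GOE matrix with off-diagonal variance one. Let $L^+_{p,\tau}$ and $-L^-_{p,\tau}$ be the largest and smallest eigenvalues of
$$\sqrt{\frac p{p+2}}\Big(W-\frac{{\rm tr}\,W}pI_p\Big)+\frac{2\tau}{p+2}\,{\rm diag}(p-1,-1,\dots,-1).$$
Theorem 5.1 of CPV states the following: if $p$ and $f\in\mathcal F$ are fixed and $\kappa=\tau_np/\sqrt n$ with $\tau_n\to\tau$, then $(T_+,T_-)$ converges in distribution to $(L^+_{p,\tau},L^-_{p,\tau})$. CPV obtain their critical values from this limit at $\tau=0$.

**Theorem 6.1.** *(i) Let $f\in\mathcal F$, $2\le p=o(n^{3/7})$ and $\kappa=\tau_np/\sqrt n$ with $\tau_n=O(\sqrt p)$. If $p$ is unbounded, assume that $f(z)\le Ce^{Cz}$ for some $C$ and all $z\ge0$. Then*
$$\sup_{x,y}\Big|{\rm P}[T_+\le x,\,T_-\le y]-{\rm P}[L^+_{p,\tau_n}\le x,\,L^-_{p,\tau_n}\le y]\Big|\to0.\tag{6.1}$$

*(ii) Under uniformity, (6.1) holds if and only if $p=o(n^{3/7})$. If $p^{7/6}/\sqrt n\to c\in(0,\infty]$, the test that compares $T_+$ with the upper $\alpha$-quantile of $L^+_{p,0}$ has limiting size $1-F_\infty(x_\alpha-c)>\alpha$.*

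The range $\tau_n=O(\sqrt p)$ contains the transitions, which occur at $\tau_n\approx\pm\sqrt p/2$.

## 7. Final comments and open questions

For the test based on the largest eigenvalue, the question of CPV is answered in every regime of $(n,p)$, under condition (A) alone. For the smallest eigenvalue, which vanishes when $p>n$, we have not treated the boundary regime $p/n\to1$.

The condition $K=o(m^{1/3})$ is used twice. It makes the error in (3.1) negligible, and it keeps the sampling error of $\hat\ell$ below the width of the critical window. We have not shown that it is necessary. Alternatives with several spikes are also left for future work.

## Appendix A. Proof of Theorem 3.1

We write $\|\cdot\|$ for the Euclidean and operator norms. We write $\|\cdot\|_k$ for the $L^k$ norm of a random element, computed with the Frobenius norm for matrices. In this appendix, $C$ denotes universal constants and $q=p-1$.

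Let $G$ be an $n\times q$ matrix with independent rows $G_i'$, where $G_i\sim\mathcal N(0,I_q/q)$. Write $G_i=R_iU_i$ with $R_i=\|G_i\|$. Hölder's inequality shows that $\mu={\rm E}R_1$ satisfies
$$1\ge\mu^2\ge({\rm E}R_1^2)^3/{\rm E}R_1^4=q/(q+2).\tag{A.1}$$

Let $l_1\ge\dots\ge l_{n\wedge q}$ be the non-zero eigenvalues of $G'G$. With probability at least $1-2e^{-x^2/2}$, all the numbers $\sqrt{ql_j}$ lie within $\sqrt{n\wedge q}+x$ of $\sqrt{n\vee q}$ (Davidson and Szarek, 2001, Theorem II.13). Hence
$$\Big\|\max_j|l_j-\max(1,n/q)|\Big\|_2\le C\sqrt{n/q}.\tag{A.2}$$

For a function $\Phi(G)$, let $\Pi\Phi$ be the Haar average of $\Phi(OG)$ over all orthogonal $n\times n$ matrices $O$. For a unit vector $e\in\mathbb R^n$, let $\Pi_e\Phi$ be the average over those $O$ with $Oe=e$. These operators are orthogonal projections in $L^2$ with nested ranges, and they preserve each Hermite chaos.

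**Lemma A.1.** *Let $K=n\sum_ie_i^4$. Let $H(G_1)$ have all its components in the $k$th Hermite chaos, with $\|H(G_1)\|_2=1$, and put $\Phi=\sum_ic_iH(G_i)$.*

*(a) If $k\ge3$ is odd and $|c_i|\le|e_i|$, then $\|\Pi_e\Phi\|_2\le CK/\sqrt n$.*

*(b) If $k\ge4$ is even and $0\le c_i\le1$, then $\|(\Pi_e-\Pi)\Phi\|_2\le CK/\sqrt n$.*

*(c) If $k=2$, then $\|(\Pi_e-\Pi)\Phi\|_2\le\sqrt2\,|\sum_ic_i(e_i^2-1/n)|$.*

**Proof.** For unit vectors $a,b\in\mathbb R^n$, we have ${\rm E}\langle H(G'a),H(G'b)\rangle=(a'b)^k$. Let $\zeta$ and $\zeta_0$ be coordinates of independent uniform points on $\mathcal S^{n-2}$ and $\mathcal S^{n-1}$, respectively. With $O$ Haar distributed on the stabilizer of $e$,
$$\|\Pi_e\Phi\|_2^2=\sum_{i,j}c_ic_j{\rm E}[O_{ij}^k],\qquad\|(\Pi_e-\Pi)\Phi\|_2^2=\sum_{i,j}c_ic_j\big({\rm E}[O_{ij}^k]-{\rm E}[\zeta_0^k]\big).\tag{A.3}$$
The entry $O_{ij}$ is distributed as $x+y$, where $x=e_ie_j$ and $y=\{(1-e_i^2)(1-e_j^2)\}^{1/2}\zeta$. For $k=2$, the second sum in (A.3) equals $\frac n{n-1}\{\sum_ic_i(e_i^2-1/n)\}^2$, which proves (c).

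Note that $|x|+|y|\le1$. Uniformly in $k$,
$$|(y+x)^k-y^k|\le C(|x|^3+|x|\zeta^2+\zeta^6)\qquad(k\ge3),$$
$$|(y+x)^k+(y-x)^k-2y^k|\le C(x^4+x^2\zeta^2+\zeta^6)\qquad(k\ge4).$$
If $|x|,|\zeta|\le1/4$, these bounds follow from Taylor's formula, because $k^22^{-k}$ is bounded. Otherwise, the left-hand sides are at most $4$ and $1\le C(x^4+\zeta^6)$.

We have ${\rm E}\zeta^{2j}\le Cn^{-j}$ for $j\le3$, and $y$ is symmetric. For odd $k$, it follows that $|{\rm E}O_{ij}^k|\le C(|x|^3+|x|/n+n^{-3})$. Summing over $i,j$, we have $\sum x^4=K^2/n^2$, $\sum x^2=1$ and $\sum|x|\le n$. Since $K\ge1$, this proves (a).

For even $k\ge4$, we get ${\rm E}O_{ij}^k\le{\rm E}\zeta^k+C(x^4+x^2/n+n^{-3})$. Now $\zeta_0$ has the same law as $\zeta(1-\zeta_0^2)^{1/2}$. Splitting at $|\zeta|=1/2$ gives
$${\rm E}\zeta^k-{\rm E}\zeta_0^k\le{\rm E}[\zeta^k\min(1,k\zeta_0^2)]\le C\,{\rm E}[\zeta^4\zeta_0^2+\zeta^6]\le Cn^{-3}.$$
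Inserting these bounds in (A.3) proves (b). ∎

**Lemma A.2.** *The matrix $\Psi=\Pi(U_1U_1')$ satisfies ${\rm E}\|n\Psi-G'G\|\le C(1+n/p)/\sqrt{np}$.*

**Proof.** The matrix $\Psi$ is the average of $G'zz'G/\|G'z\|^2$ over a standard normal vector $z\in\mathbb R^n$. Put $\pi_j=l_j/{\rm tr}(G'G)$ and $V_j=\pi_jz_j^2/\sum_k\pi_kz_k^2$. By symmetry, $\Psi$ vanishes on the kernel of $G$ and is diagonal in an eigenbasis of $G'G$, with entries $\bar\pi_j={\rm E}_zV_j$. (The map $\pi\mapsto\bar\pi$ is studied by Dürre, Tyler and Vogel, 2016.)

Gaussian integration by parts gives
$$\pi_j-\bar\pi_j=\sum_k\pi_k{\rm E}_z[(z_k^2-1)V_j]=\sum_k\pi_k{\rm E}_z[z_k\partial_kV_j]=2{\rm E}_z\Big[V_j\sum_k(\pi_j-\pi_k)V_k\Big].$$
Since $\sum_kV_k=1$, we obtain $|\pi_j-\bar\pi_j|\le2(\pi_1-\pi_{n\wedge q})\bar\pi_j$. In particular, $\bar\pi_j\le3\pi_1$. Therefore
$$\|n\Psi-G'G\|\le6n\pi_1(\pi_1-\pi_{n\wedge q})+\pi_1|n-{\rm tr}(G'G)|.$$
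The trace is independent of the $\pi_j$, with mean $n$ and variance $2n/q$. So the expectation is at most
$$n^{-1}\big\{6{\rm E}[l_1(l_1-l_{n\wedge q})]+\sqrt{2n/q}\,{\rm E}l_1\big\},$$
and (A.2) concludes. ∎

**Proof of Theorem 3.1.** We condition on $t$ and drop the hats from $\hat g$ and $\hat K$. Take $\theta$ as the first basis vector. Put $d_i=(1-t_i^2)^{1/2}$ and $e=t/\|t\|$, with $e_i=n^{-1/2}$ if $t=0$. Then $\|t\|^2=ng$, $n\sum_ie_i^4=K$ and $\sum_ie_i^2t_i^2=Kg$. The matrices $nS_n$ and $n\tilde S_n$ are distributed as
$$A=\begin{pmatrix}ng&b'\\ b&D\end{pmatrix},\qquad\tilde A(G)=\begin{pmatrix}ng&\sqrt{1-g}\,t'G\\ \sqrt{1-g}\,G't&(1-g)G'G\end{pmatrix},$$
where $b=\sum_it_id_iU_i$ and $D=\sum_id_i^2U_iU_i'$.

*First coupling.* Let $G^*_i=d_iG_i+t_iG_i^\circ$, where $G^\circ$ is an independent copy of $G$. Then $G^*$ has the same law as $G$, and
$$A={\rm E}[A^*\mid U_1,\dots,U_n],\qquad A^*=\begin{pmatrix}ng&t'G^*/\mu\\ G^{*\prime}t/\mu&G^{*\prime}G^*-(ng/q)I_q\end{pmatrix}.$$
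The lower diagonal block of $A^*-\tilde A(G^*)$ is $g\{G^{*\prime}G^*-(n/q)I_q\}$, and ${\rm E}\|G^{*\prime}t\|^2=ng$. By (A.1) and (A.2),
$${\rm E}\|A^*-\tilde A(G^*)\|\le\varepsilon_1:=C\big\{(p^{-1}+g)\sqrt{ng}+g(1+\sqrt{n/p})\big\}.$$
Jensen's inequality gives ${\rm E}\varphi(pA)\le{\rm E}\varphi(pA^*)\le{\rm E}\varphi(p\tilde A)+p\varepsilon_1$.

*Second coupling.* Regard $A$ as a function of $G$. Jensen's inequality gives ${\rm E}\varphi(pA)\ge{\rm E}\varphi(p\,\Pi_eA)$, so we compare $\Pi_eA$ with $\tilde A(G)$.

The vector $U_i$ is an odd function of $G_i$. Its first-chaos component is $\mu G_i$, and the remainder has squared $L^2$ norm $1-\mu^2\le2/q$. Since $\Pi_eG=ee'G$, Lemma A.1(a) and the orthogonality of the chaoses yield
$$\Big\|\Pi_eb-\mu\Big(\sum_ie_i^2d_i\Big)G't\Big\|_2\le\frac{CK\sqrt{ng}}{\sqrt{np}}.$$
Moreover, $1-Kg\le\sum_ie_i^2d_i\le1$.

The matrix $U_iU_i'$ is an even function of $G_i$ with $L^2$ norm one. Its chaoses of order at least four have total squared norm at most $\|U_iU_i'-G_iG_i'\|_2^2=2/q$. Also, $|\sum_id_i^2(e_i^2-1/n)|=(K-1)g$ and $\Pi D=(1-g)n\Psi$. Lemma A.1(b) and (c) thus yield
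$$\|\Pi_eD-(1-g)n\Psi\|_2\le C\big(Kg+K/\sqrt{np}\big).$$
Together with Lemma A.2, these estimates give
$${\rm E}\|\Pi_eA-\tilde A(G)\|\le\varepsilon_2:=C\Big\{\Big(\frac1p+Kg+\frac K{\sqrt{np}}\Big)\sqrt{ng}+Kg+\frac{K+n/p}{\sqrt{np}}\Big\}.$$
Hence ${\rm E}\varphi(pA)\ge{\rm E}\varphi(p\tilde A)-p\varepsilon_2$.

Finally, $\sqrt{pg}\le1+pg$ and $1\le\sqrt{p/n}+\sqrt{n/p}$. It follows that both $p\varepsilon_1$ and $p\varepsilon_2$ are bounded by the right-hand side of (3.1). ∎

## Appendix B. Proof of Theorem 4.1

From now on, constants may depend on the sequences considered, but not on $n$. Put
$$\vartheta(\ell)=n\ell+\frac{p\ell}{\ell-1}=n+p+\sqrt{np}\,(\delta+1/\delta).$$

**Lemma B.1.** *Let $p\to\infty$, and let $\ell\ge0$ be a deterministic sequence, with associated $\delta$ and $w_s$. Let $Y$ be an $n\times p$ matrix whose first column is deterministic with squared norm $n\ell$, and whose other entries are independent standard normal. The extreme eigenvalues $\lambda_\pm$ of $Y'Y$ can be realized as functions of two independent Brownian motions $B_\pm$ so that, for admissible $s$, the following hold.*

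*(i) If $w_s\to w\in(-\infty,\infty]$, then $s(\lambda_s-r_s^2)/\sigma_s\to-\Lambda(w,B_s)$ in probability.*

*(ii) If $w_s\to-\infty$, then, with $\rho=1/|\delta|$,*
$$\lambda_s=\vartheta(\ell)+(\rho\sqrt n+s\sqrt p)\sqrt{2(1-\rho^2)}\,N_n+o_{\rm P}\big(\sqrt{M(1-\rho)}\big).$$
*Here $N_n$ is standard normal and jointly Gaussian with $(B_+,B_-)$, and ${\rm Cov}(N_n,B_\pm(x))\to0$ for every $x$.*

**Proof.** We drop the index $s$ from $r_s,h_s,\sigma_s$, and write $\nabla v_j=v_{j+1}-v_j$.

*Step 1: a tridiagonal form.* Apply Householder bidiagonalization to $Y$, starting with its first column (Dumitriu and Edelman, 2002; Bloemendal and Virág, 2013, formula (1.2)). The $m$ largest eigenvalues of $Y'Y$ are then distributed as those of the quadratic form
$$n\ell v_1^2+\sum_{j=1}^m(\alpha_jv_{j+1}+s\beta_jv_j)^2,\qquad v\in\mathbb R^m,\quad v_{m+1}=0.$$
Here $\alpha_j\sim\chi_{n-j}$ and $\beta_j\sim\chi_{p-j}$ are all independent. The sign $s$ does not affect the spectrum, as one sees by replacing $v_j$ with $s^jv_j$.

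Define independent standard normal variables $a_j,b_j$ by the two equations
$$b_j\pm a_j=-\sqrt{2h_\pm}\,\{B_\pm(j/h_\pm)-B_\pm((j-1)/h_\pm)\},$$
with $h_-:=h_+$ if the sign $-$ is not admissible. Take $\alpha_j,\beta_j$ to be the increasing quantile transforms of $a_j,b_j$.

The variable $\Lambda_n=-s(\lambda_s-r^2)/\sigma$ is the minimum over unit vectors of
$$Q(v)=\frac s\sigma\Big\{r^2\|v\|^2-n\ell v_1^2-\sum_j(\alpha_jv_{j+1}+s\beta_jv_j)^2\Big\}.$$
Expanding the squares gives
$$Q(v)=h^2\sum_jk_j(\nabla v_j)^2+hw_sv_1^2+\sum_jV_jv_j^2,$$
where $k_j=\alpha_j\beta_j/\sqrt{np}$, $V_j=V_j^{(1)}+V_{j-1}^{(2)}$, $V_0^{(2)}=0$, and
$$V_j^{(1)}=h^2(1-k_j)+s(p-\beta_j^2)/\sigma,\qquad V_j^{(2)}=h^2(1-k_j)+s(n-\alpha_j^2)/\sigma.$$

We use three standard facts. First, $\sqrt{k-1}\le{\rm E}\chi_k\le\sqrt k$. Second, each moment of $\chi_k-{\rm E}\chi_k$ is bounded uniformly in $k$. Third, $\chi_k-{\rm E}\chi_k$ tends to $\mathcal N(0,1/2)$, and the convergence holds in $L^2$ under the quantile coupling.

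The first fact gives
$$0\le1-\frac j{2n}-\frac j{2p}-{\rm E}k_j\le C\Big(\frac1m+\frac{j^2}{m^2}\Big).$$
Put $\tilde V_j=V_j-{\rm E}V_j$. Using $h^3r^2=np$ and the second fact, we get, for $j\le m$,
$${\rm E}V_j\ge\frac j{2h},\qquad\Big|{\rm E}V_j-\frac jh\Big|\le\frac Ch\Big(1+\frac{j^2}m\Big),\qquad\|\tilde V_j\|_4\le C\sqrt h,\qquad\|k_j-{\rm E}k_j\|_4\le\frac C{\sqrt m}.\tag{B.1}$$
The third bound also holds for each of the centred sequences $V^{(1)}$ and $V^{(2)}$, and each of these has independent terms.

Fix a multiple $J\asymp m^{5/6}$ of $\lceil h\rceil$. For $\rho\in(0,1]$, put $\zeta_j=(\rho\alpha_j+s\beta_j)^2$ and $r_\rho=\rho\sqrt n+s\sqrt p$. The three facts give, uniformly in $j\le J$ and $\rho$,
$$\zeta_j-{\rm E}\zeta_j=\sqrt2\,r_\rho(\rho a_j+sb_j)+\epsilon_j,\qquad\|\epsilon_j\|_2=o(\sqrt M),\qquad|{\rm E}\zeta_j-r_\rho^2|\le Cj\sqrt{M/m},\tag{B.2}$$
where the $\epsilon_j$ are independent and centred.

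*Step 2: a lower bound.* Put $\mathcal D(v)=h^2\sum_{j\le J}(\nabla v_j)^2$. We claim that there is $\Xi=O_{\rm P}(1)$ such that, with probability tending to one,
$$Q(v)\ge\frac12\mathcal D(v)+hw_sv_1^2+\sum_j\Big(\frac j{4h}-\Xi\Big)v_j^2\qquad\text{for all }v.\tag{B.3}$$

By (B.1) and a union bound, $\max_{j\le J}|k_j-1|=o_{\rm P}(1)$ and $\max_j|\tilde V_j|=O_{\rm P}(m^{5/12})=o_{\rm P}(J/h)$. As $k_j\ge0$, this deals with the indices $j>J$.

Split $\{1,\dots,J\}$ into consecutive blocks $I_1,I_2,\dots$ of length $\lceil h\rceil$. Let $h\omega_i$ be the largest absolute partial sum of the $\tilde V_j$ within $I_i$. The inequalities of Doob and Rosenthal give ${\rm E}\omega_i^4\le C$. Let $\|\cdot\|_{I_i}$ involve only coordinates in $I_i$. On that block, $v_j^2\le h^{-1}\|v\|_{I_i}^2+2\|v\|_{I_i}\|\nabla v\|_{I_i}$. Summation by parts therefore yields
$$\Big|\sum_{j\in I_i}\tilde V_jv_j^2\Big|\le\omega_i\big(\|v\|_{I_i}^2+4h\|v\|_{I_i}\|\nabla v\|_{I_i}\big)\le\frac{h^2}4\|\nabla v\|_{I_i}^2+(\omega_i+16\omega_i^2)\|v\|_{I_i}^2.$$
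Since $\sum_ii^{-3/2}\omega_i^4=O_{\rm P}(1)$, there is $\Xi=O_{\rm P}(1)$ with $\omega_i+16\omega_i^2\le(i-1)/4+\Xi$ for all $i$. As $j/h\ge i-1$ on $I_i$, (B.3) follows.

*Step 3: proof of (i).* Let $y_n(x)=h^{-1}\sum_{j\le hx+1}V_j$. For $\rho=1$, we have $V_j^{(1)}+V_j^{(2)}=s(r^2-\zeta_j)/\sigma$. For fixed $R$, a union bound gives $\max_{j\le Rh+1}|V_j^{(2)}|=o_{\rm P}(h)$. Hence (B.1), (B.2) and Kolmogorov's inequality show that
$$y_n(x)\to x^2/2+2B_s(x)$$
locally uniformly, in probability.

Let $\Lambda_{n,R}$ be the minimum of $Q$ over unit vectors supported in $\{j\le Rh\}$. Let $\Lambda_R$ be the infimum (4.1), with $B=B_s$, over $H^1$ functions that vanish on $[R,\infty)$. Then $\Lambda_R\downarrow\Lambda(w,B_s)$ as $R\to\infty$.

We first show that $\Lambda_{n,R}\to\Lambda_R$ in probability. Passing to subsequences, we may assume that $y_n$ and $\max_{j\le J}|k_j-1|$ converge almost surely. For $v$ supported as above, let $\psi$ be piecewise linear with $\psi((j-1)/h)=\sqrt h\,v_j$. Summation by parts gives, uniformly in $v$,
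$$Q(v)=(1+o(1))\int(\psi')^2+w_s\psi(0)^2-\int y_n(\psi^2)',\qquad0\le\|v\|^2-\int\psi^2\le\frac1h\int|(\psi^2)'|.$$
Discretizing smooth test functions shows that $\limsup\Lambda_{n,R}\le\Lambda_R$.

Conversely, let $\psi_n$ correspond to a minimizer. We have $\psi_n(0)^2\le\int|(\psi_n^2)'|\le2\{\int(\psi_n')^2\}^{1/2}$, and $w_s$ is bounded below. So $\psi_n$ is bounded in $H^1[0,R]$ and $w_s\psi_n(0)^2$ is bounded. Every subsequence has a further subsequence that converges uniformly and weakly in $H^1$. The limit has unit $L^2$ norm, and it vanishes at $0$ if $w=\infty$. Lower semicontinuity gives $\liminf\Lambda_{n,R}\ge\Lambda_R$.

It remains to remove the truncation, which we do by IMS localization. Let $\gamma_j$ be $0$ for $j\le Rh/2$, $\pi/2$ for $j\ge Rh$, and linear in between. For a unit vector $v$, put $v^{(1)}_j=v_j\cos\gamma_j$ and $v^{(2)}_j=v_j\sin\gamma_j$. With probability tending to one, for all such $v$,
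$$|Q(v^{(1)})+Q(v^{(2)})-Q(v)|=\Big|2h^2\sum_jk_j(1-\cos\nabla\gamma_j)v_jv_{j+1}\Big|\le20/R^2.$$
Applying (B.3) to $v^{(2)}$, we obtain
$$\min(\Lambda_{n,R},\,R/8-\Xi)-20/R^2\le\Lambda_n\le\Lambda_{n,R}.$$
Letting $n\to\infty$ and then $R\to\infty$ proves (i).

*Step 4: proof of (ii).* Now $\rho=h/(h+|w_s|)\in(0,1)$. Put $\Omega=h(1-\rho)$ and $\mathcal E=\Omega^2/\rho=\Omega|w_s|$. Then $\Omega\to\infty$ and
$$r^2+s\sigma\mathcal E=\vartheta(\ell),\qquad\sigma\sqrt\Omega\asymp\sqrt{M(1-\rho)}.\tag{B.4}$$

Let $u_j=\sqrt{1-\rho^2}\,\rho^{j-1}$ for $j\le J$, and $u_j=0$ otherwise. Note that $\rho^{J-1}\le e^{-c\sqrt m}$ for some $c>0$. Let $Q_0$ be the form $Q$ with $\alpha_j,\beta_j$ replaced by $\sqrt n,\sqrt p$, that is, with $k_j=1$ and $V_j=0$. The untruncated geometric sequence solves the eigenvalue equation of $Q_0$ with eigenvalue $-\mathcal E$. So the associated bilinear form satisfies
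$$|Q_0(u,z)+\mathcal E\langle u,z\rangle|\le2h^2\rho^{J-1}\|z\|\qquad\text{for all }z.\tag{B.5}$$

Put $\bar Q=Q+\mathcal E\|\cdot\|^2$. By (B.5) and the definition of $Q$,
$$-s\sigma\bar Q(u)=\sum_{j<J}u_j^2(\zeta_j-r_\rho^2)+o_{\rm P}(\sigma).$$
Let $N_n$ be the standardized version of $\sum_{j<J}u_j^2(\rho a_j+sb_j)$, a sum whose variance is $(1-\rho^2)(1+o(1))$. Its covariance with $B_\pm(x)$ is $O(h^{-1/2})$, so ${\rm Cov}(N_n,B_\pm(x))=O(\Omega^{-1/2})$.

The means in (B.2) contribute $O(\sqrt{M/m}/(1-\rho))$, which is $O(\Omega^{-3/2}\sqrt{M(1-\rho)})$. Therefore
$$-s\sigma\bar Q(u)=r_\rho\sqrt{2(1-\rho^2)}\,N_n+o_{\rm P}\big(\sqrt{M(1-\rho)}\big).\tag{B.6}$$
In particular, $\eta:=\bar Q(u)/\|u\|^2-1$ is $O_{\rm P}(\sqrt\Omega)$.

Clearly $\Lambda_n+\mathcal E\le\eta+1$. By (B.4) and (B.6), it suffices to prove that $\Lambda_n+\mathcal E\ge\eta$ with probability tending to one. In other words, we must show that the form $Q^*=\bar Q-\eta\|\cdot\|^2$ is non-negative.

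Write an arbitrary vector as $xu+z$ with $z_1=0$, and put $[z]^2=\mathcal D(z)+\Omega^2\|z\|^2$. We have $Q^*(u)=\|u\|^2$. By (B.3) and $\mathcal E\ge\Omega^2$, with probability tending to one, $Q^*(z)\ge[z]^2/2$ for all such $z$. Up to the error in (B.5),
$$Q^*(u,z)=h^2\sum_{j\le J}(k_j-1)\nabla u_j\nabla z_j+\sum_{j<J}\Big(\sum_{i>j}\tilde V_iu_i\Big)\nabla z_j+\sum_j({\rm E}V_j-\eta)u_jz_j.$$
By (B.1), $|\nabla u_j|\le u_j$ and $1-\rho\ge1/h$, we have
$${\rm E}\sum_j(k_j-1)^2(\nabla u_j)^2\le\frac Cm,\qquad{\rm E}\sum_j\Big(\sum_{i>j}\tilde V_iu_i\Big)^2\le\frac{Ch^2}\Omega,\qquad\sum_j({\rm E}V_j)^2u_j^2\le\frac C{\Omega^2}.$$
The Cauchy–Schwarz inequality now gives $|Q^*(u,z)|\le O_{\rm P}(\Omega^{-1/2})[z]$, uniformly in $z$. Hence, with probability tending to one,
$$Q^*(xu+z)\ge x^2\|u\|^2-o_{\rm P}(1)\,|x|\,[z]+[z]^2/2\ge0$$
for all $x$ and $z$. ∎

**Proof of Theorem 4.1.** Chebyshev's and Markov's inequalities give $\hat g/g=1+O_{\rm P}(\sqrt{K/n})$ and $\hat K=O_{\rm P}(K)$. Condition (B) gives $\ell=O(\sqrt{p/m})$, $g=O(1/\sqrt{mp})$ and $p\nu\to1$.

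*Reduction to $\tilde S_n$.* The right-hand side $\varepsilon$ of (3.1) is $O_{\rm P}(K\sqrt{M/m})=o_{\rm P}(\sigma_+)$. Choose a deterministic sequence $\eta=o(\sigma_+)$ with $\varepsilon=o_{\rm P}(\eta)$.

For real numbers $x_s$, let $\Phi(A)=\max_s\{s\lambda_s(A)-x_s\}$, where $\lambda_\pm(A)$ are the extreme eigenvalues of $A$ and the maximum is over one sign or both. The positive parts $\Phi^+$ and $(\Phi-\eta)^+$ are convex and $1$-Lipschitz, and
$$\mathbb I[\Phi>\eta]\le\{\Phi^+-(\Phi-\eta)^+\}/\eta\le\mathbb I[\Phi>0].$$
Theorem 3.1 therefore yields
$${\rm P}[\Phi(npS_n)>\eta]\le{\rm P}[\Phi(np\tilde S_n)>0]+{\rm E}\min(1,2\varepsilon/\eta),$$
and the same inequality with $S_n$ and $\tilde S_n$ exchanged. The last term tends to zero.

In the setting of (4.2), we have $n\ell^2\ge cM$, so the denominator is at least $c\sqrt{M(1-\rho)}$, with $\rho=1/|\delta|$. By (B.4), every normalizing scale in the theorem is then at least of order $\sigma_+$. So it suffices to prove the theorem for the extreme eigenvalues $\tilde\lambda_s$ of $\tilde S_n$.

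*Removing the conditioning.* Given $t$, the matrix $n\tilde S_n/\hat\nu$ is the matrix $Y'Y$ of Lemma B.1 with spike $\hat\ell$. We have $\hat\ell/\ell-1=(\hat g/g-1)/(1-\hat g)$. With $\hat w_s=h_s(1-s\hat\delta)$, it follows that
$$\hat w_s-w_s=O_{\rm P}\big(h_s\ell\sqrt{K/p}\big)=O_{\rm P}\big(\sqrt{K/m^{1/3}}\big)=o_{\rm P}(1).$$
Also, $\hat\nu/\nu-1=O_{\rm P}(g\sqrt{K/n})=o_{\rm P}(1/\sqrt{np})$ and $n\tilde\lambda_s/\hat\nu=O_{\rm P}(M)$. Hence replacing $\hat\nu$ by $\nu$ changes $n\tilde\lambda_s/\hat\nu$ by $o_{\rm P}(\sigma_s)$.

Take $B_\pm$ independent of the vectors $t$. Apply Lemma B.1 conditionally on $t$, along subsequences on which $\hat w_s-w_s\to0$ almost surely. This proves (i). In case (ii), it gives $\xi_s=\hat\Omega|\hat w_s|+O_{\rm P}(\hat\Omega^{1/2})$ by (B.4), where $\hat\Omega\to\infty$ in probability. This proves the first claim of (ii).

For (4.2), note that $\hat\rho-\rho=o_{\rm P}(1/h_s)=o_{\rm P}(1-\rho)$. We also have the identities
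$$\vartheta(\hat\ell)-\vartheta(\ell)=n(\hat\ell-\ell)(1-\rho\hat\rho),\qquad\rho\sqrt n+s\sqrt p=\rho\ell\sqrt n.$$
Consequently,
$$\frac{n\tilde\lambda_s/\nu-\vartheta(\ell)}{\ell\sqrt{n(1-\rho^2)}}=\sqrt{(K-1)(1-\rho^2)}\,N_n^\circ+\sqrt2\,\rho N_n+o_{\rm P}(1),\qquad N_n^\circ=\frac{\sqrt n(\hat g/g-1)}{\sqrt{K-1}}.$$
By Lindeberg's theorem, $N_n^\circ$ is asymptotically standard normal. It is a function of $t$, while $N_n$ is standard normal given $t$. Adding the two variances gives (4.2).

Finally, the limits in (i) are functions of the independent processes $B_+$ and $B_-$. At most one sign can fall under (ii). In that case $N_n^\circ$ is independent of $B_\pm$, and, given $t$, the variable $N_n$ is jointly Gaussian with $B_\pm$ with vanishing covariances. So $(N_n^\circ,N_n)$ is asymptotically independent of any finite set of values of $B_{-s}$, and hence of any fixed measurable function of $B_{-s}$. This proves (iii). ∎

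## Appendix C. Proofs of Corollaries 5.1 and 5.2 and of Theorem 6.1

**Proof of Corollary 5.1.** The test $\phi_s$ rejects for large values of $\xi_s^0=s(np\hat\lambda_s-r_s^2)/\sigma_s$. Since $p\nu=p/(p-1+\ell)$, we have the identity
$$\xi_s^0=p\nu\Big(\xi_s-\frac{s\delta}{h_s}\Big)=p\nu\Big(\xi_s+\frac{w_s}{h_s^2}-\frac1{h_s}\Big).\tag{C.1}$$
Under uniformity, $\xi_s^0$ converges in distribution to $F_\infty$, which is continuous and strictly increasing. So its critical value tends to $x_\alpha$. Under (B), part (i) follows from (C.1) and Theorem 4.1.

By a subsequence argument, it remains to consider $s=+$ with $\ell/(1+\sqrt{p/n})\to\infty$. Then $w=-\infty$, and $pg\ge\min(\ell,p)/2\gg1+\sqrt{p/n}$. With $e$ and $d_i$ as in Appendix A,
$$n\hat\lambda_+\ge\Big\|\sum_ie_iX_i\Big\|^2=n\hat g+\Big\|\sum_ie_id_iU_i\Big\|^2.$$
Given $t$, the last term has mean $1-\hat K\hat g$ and variance at most $2/(p-1)$. Thus
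$$np\hat\lambda_+-r_+^2\ge npg\,(1-o_{\rm P}(1))-n-2\sqrt{np}-O_{\rm P}(\sqrt p).$$
Since $\sigma_+=o(\sqrt{np})$, the power tends to one.

For (ii), observe that
$$\frac{\sqrt n\,T_\pm+n-r_+^2}{\sigma_+}=\max\Big(\xi_+^0,\ \frac{\sigma_-}{\sigma_+}\xi_-^0-\frac{2p}{\sigma_+}\Big).$$
Here $p/\sigma_+\to c$ and $\sigma_-\le\sigma_+$, and $\sigma_-/\sigma_+\to1$ if $c<\infty$. If $w^+$ or $w^-$ equals $-\infty$, the maximum diverges in probability. Otherwise $\delta$ is bounded, so $\xi_s^0=\xi_s+o_{\rm P}(1)$. By Theorem 4.1(iii), the distribution function of the maximum then tends to $y\mapsto F_{w^+}(y)F_{w^-}(y+2c)$. The case of uniformity identifies the limiting critical value as $y_\alpha$. ∎

**Proof of Corollary 5.2.** For $p\ge3$, the ratio of the density of $t_1^2$ to that of $g\chi_1^2$ is log-concave. It therefore exceeds one exactly on an interval, with endpoints $x_1,x_2$ say. The two laws have the same mean. Integrating $(x-x_1)(x-x_2)$ against the difference of the densities gives $K\le3$, so (A) holds.

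Integrating the derivative of $x(1-x^2)^{(p-1)/2}e^{\kappa x^2}$ over $[-1,1]$ gives $pg-1=2\kappa(g-{\rm E}t_1^4)$. For $\kappa<p/2$, this reads
$$pg-1=(\ell^*-1)(1-p\,{\rm E}t_1^4).$$
These two identities show that $pg\le\max(1,\ell^*)$.

If $\ell^*=O(1+\sqrt{p/n})$, then $g$ and $p\,{\rm E}t_1^4\le3pg^2$ are both $O(1/m)$. Hence
$$\ell-1=\frac{pg-1}{1-g}=(\ell^*-1)(1+O(1/m)).$$
So (B) holds, and replacing $\ell$ by $\ell^*$ changes $w_s$ by $O((h_s+|w_s|)/m)$. This affects neither $w$ nor $d$.

If $\ell^*/(1+\sqrt{p/n})\to\infty$, the same is true of $\ell$, by the previous case and because $g$ increases with $\kappa$. Both versions of $w_+$ then tend to $-\infty$. A subsequence argument concludes. ∎

**Proof of Theorem 6.1.** (i) It suffices to treat subsequences on which $p$ is constant or tends to infinity.

If $p$ is constant, we may assume that $\tau_n$ converges. The limiting eigenvalues have no atoms, because $A\mapsto\det(A-xI_p)$ is a non-zero polynomial on the traceless symmetric matrices. So (6.1) follows from Theorem 5.1 of CPV and Pólya's theorem.

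Now let $p\to\infty$. The assumptions on $f$ give $|f(z)-1-z|\le Cz^2e^{C|z|}$ for all real $z$. Under uniformity, $pt_1^2$ has mean one and variance $2(p-1)/(p+2)$, and ${\rm E}\exp(pt_1^2/4)\le\sqrt2$. Put $x=\kappa/p=\tau_n/\sqrt n$, which tends to zero. Expanding the density shows that, under the alternative,
$$pg=1+2x+O(|x|/p+x^2),\qquad K\to3,\qquad{\rm E}[(pt_1^2)^3]=O(1).$$
Thus (A), (B) and the additional conditions for (4.2) hold.

Put $\delta_0=2\tau_n/\sqrt p$. Since $p=o(n^{3/7})$, we have
$$\delta=\delta_0+o(p^{-2/3}),\quad h_s\sim p^{1/3},\quad\sigma_s\sim\sqrt n\,p^{-1/6},\quad p/\sqrt n=o(p^{-1/6}),\quad p\nu=1+O(1/\sqrt{np}).$$
Pass to a subsequence on which $p^{1/3}(1-s\delta_0)\to w^s\in[-\infty,\infty]$ for both signs. Then $w_s\to w^s$. Theorem 4.1 gives, jointly and with independent limits,
$$\begin{aligned}p^{1/6}(T_s-2\sqrt p)&\xrightarrow{\mathcal D}F_{w^s}&&\text{if }w^s>-\infty,\\ \frac{T_s-\sqrt p\,(|\delta_0|+1/|\delta_0|)}{\sqrt{2(1-\delta_0^{-2})}}&\xrightarrow{\mathcal D}\mathcal N(0,1)&&\text{if }w^s=-\infty.\end{aligned}\tag{C.2}$$

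The normalizations in (C.2) depend only on $(p,\tau_n)$. For each $n$, keep this pair fixed and choose a sample size $n'\ge p^3$, increasing with $n$, at which the distance in (6.1) is at most $1/n$. This is possible by the case of constant $p$. Applying (C.2) at the sample sizes $n'$ shows that (C.2) also holds with $L^s_{p,\tau_n}$ in place of $T_s$. The common limit has continuous marginals, so (6.1) follows.

(ii) The last argument shows that $p^{1/6}(L^+_{p,0}-2\sqrt p)$ converges in distribution to $F_\infty$ as $p\to\infty$. Under uniformity,
$$p^{1/6}(T_+-2\sqrt p)=\frac{p^{7/6}}{\sqrt n}+\Big(1+\sqrt{\frac pn}\Big)^{4/3}\xi_+,$$
and $\xi_+$ converges in distribution to $F_\infty$ by Theorem 4.1. If $c<\infty$, the coefficient of $\xi_+$ tends to one. If $c=\infty$, this coefficient is $o(p^{7/6}/\sqrt n)$. In both cases the size tends to $1-F_\infty(x_\alpha-c)$.

Any sequence $p$ that is not $o(n^{3/7})$ has a subsequence with such a limit $c>0$, and (6.1) fails along it. ∎
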